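\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\DeclareMathOperator{\logit}{logit}
\newcommand{\deferred}{\begin{proof}Deferred to the appendix.\end{proof}}

\title{Characterizing Ties and Equivalence\\ under MLP-based Argumentation Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when two arguments receive the same strength under Potyka's MLP-based semantics, which evaluates a possibly cyclic argumentation framework like a logistic neural network. Some ties are forced by sum aggregation together with Stability, Equivalence and Duality. For rational parameters, these can be listed in polynomial time. We prove that other ties are exceptional: if the edge weights of a framework with $n$ arguments are multiplied by a gain $\lambda>0$, then for all but $2^{O(n^2)}$ gains, no fixed point has a further tie. Outside these gains, the discrete and the continuous semantics have the same ties whenever both converge, even though their limits can differ. If Schanuel's conjecture holds, gain $1$ is never an exception for a rational framework. We also show, unconditionally, that the strength of one argument at infinitely many gains determines the framework behind it, up to explicit redundancies and the negation of arguments. The same method extends the identifiability theorem for feed-forward logistic networks to fixed points of cyclic networks. In particular, a cyclic framework that meets an explicit genericity condition does not agree with any logistic multilayer perceptron on a set of inputs of positive measure.
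\end{abstract}

\section{Introduction}

In this paper, we ask when two arguments get exactly the same strength under the MLP-based semantics of \citet{potyka21}. This semantics evaluates a quantitative bipolar argumentation framework (QBAF) with the update rule of a logistic multilayer perceptron (MLP), and iterates the rule if there are cycles. Potyka showed that it obeys the usual principles of gradual argumentation, apart from exceptions at the base scores $0$ and $1$. Several of these principles predict equations between strength values. We study the converse. Do the principles account for all ties, or does the logistic function create ties of its own? For two arguments from different frameworks, this becomes the question of how much a strength value reveals about the debate behind it.

Sections \ref{sec_qbaf} and \ref{sec_trans} collect the background on QBAFs and on the exponential function. In Section \ref{sec_main}, we define the equations that are \emph{forced} by the principles and by sum aggregation. We then scale all edge weights by a common gain and prove that an unforced equation can hold at only finitely many gains. This is true for all real weights, all graphs and all fixed points. Under Schanuel's conjecture, a rational QBAF has no unforced tie at gain $1$, so that its ties can be found in polynomial time whenever the semantics converges. Next, we show that two arguments tie at infinitely many gains if and only if their frameworks have the same \emph{core}. Finally, we fix the gain and let inputs vary. It is known that an acyclic logistic network is determined by its function, up to redundancies and sign changes \citep{fefferman94,vlacic21}. We prove this for networks with arbitrary cycles of which only a fixed point is observed. The known proofs for acyclic networks, like those for ties in graph neural networks, proceed layer by layer. A cyclic QBAF has no layers, and we replace the induction by one count of transcendence degrees. Section \ref{sec_concl} compares the results with earlier work.

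\section{QBAF Basics}
\label{sec_qbaf}

We use the edge-weighted frameworks of \citet{mossakowski18} and \citet{potyka21}.

\begin{definition}[QBAF]
A QBAF $Q=(\mathcal{A},E,\beta,w)$ has arguments $\mathcal{A}=\{1,\dots,n\}$, edges $E\subseteq\mathcal{A}\times\mathcal{A}$, base scores $\beta\in[0,1]^n$ and weights $w:E\to\R\setminus\{0\}$. Negative edges are attacks and positive edges are supports. We call $Q$ \emph{rational} or \emph{algebraic} if all base scores and weights are.
\end{definition}

Let $W_{ab}=w(b,a)$ for $(b,a)\in E$ and $W_{ab}=0$ otherwise. For a strength vector $s$, the number $(Ws)_a$ is the \emph{aggregate} of $a$. We assume that arguments with base score $0$ or $1$ have no parents. This loses nothing, because the MLP-based semantics never changes their strength. We write $\top$ for an argument with base score $1$. An edge from $\top$ adds a constant to an aggregate, so we can specify a QBAF by giving its aggregates as affine expressions.

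An \emph{influence function} $\iota:[0,1]\times\R\to[0,1]$ defines the update function $u(s)_a=\iota(\beta_a,(Ws)_a)$. The \emph{iterates} are $s^{(0)}=\beta$ and $s^{(k+1)}=u(s^{(k)})$. If $\iota$ is Lipschitz in its second argument, there is also a unique \emph{continuous trajectory} $f$ with $f(0)=\beta$ and $f'=u(f)-f$. We call $\iota$ \emph{stable} if $\iota(p,0)=p$ for all $p$. We call it \emph{balanced} if it is stable and $\iota(1-p,-\alpha)=1-\iota(p,\alpha)$ for all $p$ and $\alpha$.

Let $\varphi(z)=1/(1+e^{-z})$, with inverse $\logit$.

\begin{definition}[MLP-based Semantics with Gain]
For a \emph{gain} $\lambda>0$, let $u_\lambda$ be the update function of
\[
\iota_\lambda(p,\alpha)=\frac{p\,e^{\lambda\alpha}}{1-p+p\,e^{\lambda\alpha}} .
\]
The discrete semantics $\sigma_\lambda$ is the limit of the iterates, and the continuous semantics $\sigma^c_\lambda$ is the limit of the continuous trajectory. Each is \emph{fully defined} if the limit exists for all arguments.
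\end{definition}

The function $\iota_\lambda$ is balanced, and it equals $\varphi(\logit p+\lambda\alpha)$ for $0<p<1$. Gain $1$ gives Potyka's semantics. Gain $\lambda$ gives the same semantics with all weights multiplied by $\lambda$; his running example is evaluated at the gains $1$ and $2$.

Whenever $\sigma_\lambda$ or $\sigma^c_\lambda$ is fully defined, it is a fixed point of $u_\lambda$ \citep[Proposition 1 and Theorem 2]{potyka21}. Put $\|W\|=\max_a\sum_b|W_{ab}|$. If $Q$ is acyclic or $\lambda\|W\|<4$, then there is exactly one fixed point and the iterates converge to it. In the second case, this holds because $\varphi'\le 1/4$ makes $u_\lambda$ a contraction. In general, there can be many fixed points and the iterates can diverge.

\section{Transcendence Basics}
\label{sec_trans}

\emph{Schanuel's conjecture} states that if $y_1,\dots,y_r$ are complex numbers that are linearly independent over $\Rat$, then $\Rat(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r$ over $\Rat$. We need it only for real numbers, and we assume it only where we say so. Its counterpart for functions is a theorem.

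\begin{fact}[{\citealp[Theorem 3]{ax71}}]
\label{fact_ax}
Let $y_1,\dots,y_r$, $r\ge1$, be real analytic functions on an open interval such that no non-trivial rational linear combination of them is constant. Then $\R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\R$.
\end{fact}

We also use two results on zero sets.

\begin{fact}[{\citealp{khovanskii91}; see \citealp[Section 3]{gabrielov04}}]
\label{fact_khov}
The set of $x\in\R^N$ that solve a finite system of real polynomial equations of degree at most $2$ in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$ has at most $2^{O(N^2)}$ connected components. The implied constant is absolute.
\end{fact}

\begin{fact}[{\citealp{lojasiewicz65}}]
\label{fact_strat}
The common zero set of finitely many real analytic functions on an open subset of $\R^N$ is a countable union of analytic submanifolds.
\end{fact}

\section{Ties under MLP-based Semantics}
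\label{sec_main}

We first describe the equations that the principles predict. Stability, Equivalence \citep{amgoud17} and Duality \citep{potyka18} are usually stated in terms of sets of attackers and supporters. Under sum aggregation, these sets matter only through the aggregate. We therefore state the principles in terms of aggregates, which also covers the cancellations that Neutrality and Franklin describe.

\begin{definition}[Forced Equations]
\label{def_forced}
The \emph{elementary equations} of $Q$ and their \emph{premises} are as follows.
\begin{center}
\begin{tabular}{llll}
 & equation & available for & premise\\ \hline
(S) & $s_a=\beta_a$ & every $a$ & $(Ws)_a=0$\\
(E) & $s_a=s_b$ & $\beta_a=\beta_b$ & $(Ws)_a=(Ws)_b$\\
(D) & $s_a+s_b=1$ & $\beta_a+\beta_b=1$ & $(Ws)_a=-(Ws)_b$
\end{tabular}
\end{center}
A set $\Sigma$ of elementary equations is \emph{self-justifying} if every solution $s\in\R^n$ of $\Sigma$ satisfies the premises of all members of $\Sigma$. Unions of self-justifying sets are self-justifying, so there is a largest one, $\Sigma_Q$. Let $L_Q\subseteq\R^n$ be its solution set. An affine equation is \emph{forced} if it holds on all of $L_Q$. A \emph{tie} is any equation of the form $s_a=s_b$.
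\end{definition}

Note that $\beta\in L_Q$, since $\beta$ satisfies all elementary equations.

Justifications may be circular. As an example, take arguments $\top,a,b,c,d$ with base scores $1$, $0.3$, $0.7$, $0.6$, $0.6$. Let $a$, $b$ and $c$ have the aggregates $s_c$, $-s_d$ and $s_a+s_b-s_\top$, and let $d$ have no parents. The equations
\[
s_\top=1,\qquad s_d=0.6,\qquad s_c=0.6,\qquad s_a+s_b=1
\]
form a self-justifying set, in which each of the last two is needed for the premise of the other. Hence $c$ is forced to tie with $d$, although $c$ has three parents and lies on a cycle.

\begin{restatable}{proposition}{propSound}
\label{prop_sound}
Let $Q$ be a QBAF.
\begin{enumerate}
\item Under every balanced influence function, all iterates lie in $L_Q$. In the Lipschitz case, so does the continuous trajectory.
\item For rational $Q$, the set $\Sigma_Q$ and the forced ties can be computed in polynomial time.
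\end{enumerate}
\end{restatable}
\deferred

\subsection{Completeness Guarantees}

Our main theorem says that unforced equations fail at every fixed point, except at finitely many gains. It makes no assumption about convergence.

\begin{restatable}{theorem}{thmComplete}
\label{thm_complete}
Let $Q$ be a QBAF with $n$ arguments and let $\ell(s)=0$ be an affine equation that is not forced. Let $\Lambda$ be the set of gains $\lambda$ for which some fixed point of $u_\lambda$ satisfies it.
\begin{enumerate}
\item $\Lambda$ has at most $2^{O(n^2)}$ elements, where the implied constant is absolute.
\item Assume Schanuel's conjecture. If $Q$ and the coefficients of $\ell$ are algebraic, then $\Lambda$ contains no algebraic number.
\end{enumerate}
\end{restatable}
\deferred

The idea is as follows. Along a curve of fixed points, choose a basis $y_1,\dots,y_r$, modulo constants, of the group generated by the scaled aggregates $\lambda(Ws)_a$. The strengths are rational functions of the $e^{y_i}$. At a fixed point, the $y_i$ are in turn polynomials in $\lambda$ and the strengths. So everything lies in a field with the $r+1$ generators $\lambda,e^{y_1},\dots,e^{y_r}$, and Fact \ref{fact_ax} leaves no room for a relation among them. We can then treat the $y_i$ as independent variables. This turns the whole framework into a network with a single layer, whose linear relations are known.

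Together with Proposition \ref{prop_sound}, the theorem gives a characterization.

\begin{restatable}{corollary}{corTies}
\label{cor_ties}
For a QBAF with $n$ arguments and an affine equation, the following are equivalent.
\begin{enumerate}
\item The equation is forced.
\item All iterates under all balanced influence functions satisfy it.
\item For infinitely many $\lambda$, $\sigma_\lambda$ is fully defined and satisfies it.
\end{enumerate}
Moreover, for all but $2^{O(n^2)}$ gains, each of $\sigma_\lambda$ and $\sigma^c_\lambda$ has exactly the forced ties whenever it is fully defined. If Schanuel's conjecture holds and the QBAF is algebraic, then this is true for $\lambda=1$.
\end{restatable}
\deferred

Thus no balanced influence function separates two arguments that the MLP-based semantics ties at a non-exceptional gain. Passing to the limit also loses no distinctions at such a gain: two arguments that differ in a single iteration have different final strengths.

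Exceptional gains do occur. An argument with base score $1/2$ and aggregate $1$ ties with an isolated argument of base score $2/3$ at $\lambda=\ln 2$. The statement for gain $1$ also has number-theoretic content. Applied to a chain of supports and an isolated argument, it implies that $\varphi(1),\varphi(\varphi(1)),\dots$ are all transcendental. We know no unconditional proof of this.

The next proposition puts these results in perspective. Its second item concerns the Quadratic Energy Model \citep{potyka18}. This model has the balanced influence function $p+(1-p)h(\alpha)-p\,h(-\alpha)$, where $h(\alpha)=\max(\alpha,0)^2/(1+\max(\alpha,0)^2)$.

\begin{restatable}{proposition}{propExamples}
\label{prop_examples}
There are rational QBAFs with the following properties.
\begin{enumerate}
\item For every $k$, there is an acyclic QBAF with $2k+4$ arguments in which an unforced tie holds at $2^k$ or more gains.
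\item There is an acyclic QBAF with an unforced tie that holds under the Quadratic Energy Model for every positive scaling of the weights.
\item There is a QBAF with an argument $c$ such that, for all $\lambda\ge1$, both $\sigma_\lambda$ and $\sigma^c_\lambda$ are fully defined, $\sigma_\lambda(c)\ge0.99$ and $\sigma^c_\lambda(c)\le0.1$.
\end{enumerate}
\end{restatable}
\deferred

By item 1, the number of exceptional gains can be exponential. By item 2, a semantics can satisfy the principles and still have systematic ties that they do not explain. Item 3 settles a point that \citet{potyka21} leaves open: the discrete and the continuous semantics can both converge and reach opposite verdicts. Their agreement on ties therefore does not come from an agreement on values.

Potyka also observes that his semantics resembles the Euler-based semantics of \citet{amgoud17}, except that it treats attack and support symmetrically. As far as forced equations are concerned, this is the entire difference.

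\begin{restatable}{proposition}{propEuler}
\label{prop_euler}
Omit (D) from Definition \ref{def_forced}. Then Proposition \ref{prop_sound} holds for all stable influence functions, and Theorem \ref{thm_complete} holds with $\iota_\lambda$ replaced by the Euler-based influence function $1-(1-p^2)/(1+p\,e^{\lambda\alpha})$.
\end{restatable}
\deferred

\subsection{The Core of an Argument}

We now compare arguments from different frameworks. Call an argument $b$ \emph{inert} if $s_b=\beta_b$ is forced, and \emph{active} otherwise. Active arguments $b,c$ are \emph{twins} if $s_b=s_c$ or $s_b+s_c=1$ is forced. This is an equivalence relation.

\begin{definition}[Core]
\label{def_core}
Let $a$ be an active argument of $Q$. Choose a set $R\ni a$ of representatives of the classes of twins. In the aggregates of the members of $R$, replace $s_b$ by $\beta_b$ if $b$ is inert. If $b$ has the representative $r$, replace $s_b$ by whichever of $s_r$ and $1-s_r$ it is forced to equal. With the old base scores and a new argument $\top$, this defines a QBAF on $R\cup\{\top\}$. The \emph{core} of $a$ is obtained from it by deleting the members of $R\setminus\{a\}$ that have no path to $a$. The core of an inert argument consists of that argument and $\top$, with no edges.
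\end{definition}

In the example after Definition \ref{def_forced}, the core of $a$ is a single support of weight $0.6$ from $\top$ to $a$.

To \emph{negate} an argument $b\ne\top$ of a core, replace $\beta_b$ by $1-\beta_b$, substitute $s_\top-s_b$ for $s_b$ in all aggregates, and multiply the aggregate of $b$ by $-1$. This amounts to replacing a claim by its denial. Under a balanced influence function, it turns each iterate $s^{(k)}_b$ into $1-s^{(k)}_b$ and leaves the other arguments unchanged.

\begin{restatable}{theorem}{thmCore}
\label{thm_core}
Let $a$ and $a'$ be arguments of QBAFs $Q$ and $Q'$. The following are equivalent.
\begin{enumerate}
\item After negating some arguments other than $a'$ and $\top$, the core of $a'$ is isomorphic to the core of $a$, by a map that sends $a'$ to $a$ and $\top$ to $\top$.
\item The arguments $a$ and $a'$ have the same iterates under every balanced influence function.
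\item For infinitely many gains, $Q$ and $Q'$ have fixed points $s$ and $s'$ with $s_a=s'_{a'}$.
\end{enumerate}
If Schanuel's conjecture holds and $Q,Q'$ are algebraic, then item 3 can be replaced by the same condition for the single gain $1$.
\end{restatable}
\deferred

Under the conjecture, the one real number $\sigma_1(a)$ therefore determines, among algebraic QBAFs, the graph, the weights and the base scores of the core of $a$, up to negation. Without the conjecture, the same holds at every gain outside a fixed countable set. This follows from Theorem \ref{thm_complete}, because there are only countably many pairs of algebraic QBAFs.

\subsection{Identifiability Guarantees}

In machine learning, the gain is fixed and the inputs vary. So let $\lambda=1$. An \emph{open QBAF} has $m\ge1$ parentless \emph{inputs} with variable base scores $x\in(0,1)^m$, and a non-input argument $o$, the \emph{output}. All other arguments are \emph{hidden}. Under Potyka's translation, an MLP with one output and logistic activation at all non-input nodes is an acyclic open QBAF.

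Two open QBAFs with the same inputs \emph{agree at $x$} if they have fixed points for $x$ with the same output strength. This is the case whenever they converge to the same output, under the discrete or the continuous semantics.

The fixed-point equation of a non-input argument with $0<\beta_a<1$ is
\[
s_a=\varphi(z_a),\qquad z_a=\logit\beta_a+(Ws)_a .
\]
Since the gain is fixed, any constant term of $z_a$ can now be absorbed into the base score. To \emph{flip} a hidden argument $b$ with $0<\beta_b<1$, substitute $1-s_b$ for $s_b$ in all $z_a$ and multiply $z_b$ by $-1$.

\begin{definition}[Branch and Reduct]
A \emph{branch} of an open QBAF is an analytic map $s$ on a non-empty connected open set $U\subseteq(0,1)^m$ such that $s(x)$ is a fixed point for each $x\in U$. Group the non-input arguments with non-constant strength into classes, where $b$ and $c$ share a class if $s_b=s_c$ or $s_b=1-s_c$ on $U$.

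Suppose that $s_o$ is not constant, and choose representatives of the classes, one of which is $o$. Keep only the inputs and the representatives. In each $z_r$, replace every other strength by the constant, the $s_{r'}$ or the $1-s_{r'}$ that it equals. Then delete all hidden arguments without a path to $o$. The result is the \emph{reduct} of the branch.
\end{definition}

\begin{restatable}{theorem}{thmIdent}
\label{thm_ident}
Suppose that branches of two open QBAFs over the same set $U$ have the same non-constant output. Then their reducts are equal up to renaming and flipping hidden arguments.
\end{restatable}
\deferred

There are two natural cases in which the reduct does not depend on the branch. Call an open QBAF \emph{well-posed} if it is acyclic or $\|W\|<4$. This covers both convergence conditions of \citet[Theorem 1]{potyka21}. Call it \emph{generic} if every non-input argument is reachable from an input, every hidden argument has a path to the output, and $\sum_{e\in E}\epsilon_e w(e)\ne0$ for every non-zero $\epsilon\in\{-1,0,1\}^E$. A generic QBAF can have arbitrarily large weights and several fixed points.

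\begin{restatable}{corollary}{corMinimal}
\label{cor_minimal}
Let $N$ be an open QBAF that is generic, or well-posed with non-constant output. Up to renaming and flipping hidden arguments, all branches of $N$ have the same reduct $N^*$. If $N$ is generic, then $N^*=N$. If $N$ is well-posed, then $N^*$ is well-posed and has the same output function.

Let $M$ be any open QBAF that agrees with $N$ on a set of inputs of positive measure.
\begin{enumerate}
\item $M$ has at least as many arguments and at least as many edges as $N^*$.
\item If $M$ has as many arguments as $N^*$, or if $M$ is generic, then $M$ equals $N^*$ up to renaming and flipping hidden arguments.
\item If $N^*$ has a directed cycle, then so does $M$. In particular, $M$ is then not an MLP.
\end{enumerate}
\end{restatable}
\deferred

Item 2 tells us which parts of the argumentative reading of a generic network are determined by its function. The graph and the absolute weights are. So is the parity of the number of attacks on each cycle and on each path from an input to the output. Whether a single hidden argument attacks or supports another argument is not determined by the fixed points, since a flip exchanges the two.

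The corollary also describes the effect of admitting cycles. By item 3, a generic cyclic QBAF cannot be converted exactly into a logistic MLP of any size. By item 1, cycles never give a smaller exact representation of a function that such an MLP computes.

\section{Conclusions and Related Work}
\label{sec_concl}

We showed that, outside a finite set of gains, sum aggregation and three principles explain every tie under MLP-based semantics. For gain $1$ and algebraic frameworks, the statement depends on Schanuel's conjecture. The largest possible number of exceptional gains lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we leave this gap open. All results concern exact equality. They give neither lower bounds on differences between strength values nor an algorithm that recovers a core from observations.

Forced equations are related to colour refinement, which describes the distinguishing power of graph neural networks \citep{morris19}. \citet{amir23} and \citet{bravo24} showed that one feature per node attains this power for analytic non-polynomial activations. The latter use a single scale parameter with countably many exceptions, much like our gain. Transcendence theory was applied in this area by \citet{khalife23}, who use the Lindemann--Weierstrass theorem, and by \citet{kojelis26}, who show under Schanuel's conjecture that rational weights suffice. These works construct separating networks and evaluate them after finitely many rounds. Separation in every round does not imply separation in the limit. Theorem \ref{thm_complete} treats fixed points directly, and it applies to any given signed weights, for which cancellations produce ties that colour refinement does not predict.

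Invariant subspaces similar to $L_Q$ are known for coupled cell networks as synchrony and antisynchrony subspaces \citep{aguiar21}. Item 1 of Proposition \ref{prop_sound} is the usual invariance argument from that theory. \citet{golubitsky05} proved a converse: a pattern of synchrony of a hyperbolic equilibrium has a combinatorial cause if it survives all small perturbations of the vector field that respect the network. Theorem \ref{thm_complete} reaches a conclusion of this kind for one specific family of vector fields. It needs only one scalar parameter and no hyperbolicity.

Identifiability of logistic networks, or equivalently of $\tanh$ networks, was proved by \citet{sussmann92} for one hidden layer, by \citet{fefferman94} for generic layered networks, and by \citet{vlacic21} for all acyclic graphs. The acyclic case of Theorem \ref{thm_ident} is in essence their result. The proofs for deep networks follow complex singularities through the layers, as does the recent work of \citet{grohs26}. For networks with cycles, \citet{albertini93} and \citet{vanelli24} study identifiability from the response over time. We are not aware of an earlier identifiability theorem for cyclic logistic networks in which only the output at a fixed point is observed.

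\section*{Appendix}

\propSound*
\begin{proof}
For item 1, let $s\in L_Q$. Then $s$ satisfies the premise of every equation in $\Sigma_Q$. Since the influence function is balanced, $u(s)$ satisfies the equation itself. Thus $u(L_Q)\subseteq L_Q$, and the iterates stay in $L_Q$ because $\beta\in L_Q$. For $s\in L_Q$, the vector $u(s)-s$ is parallel to $L_Q$. So the differential equation has a solution within $L_Q$, and by uniqueness this is the continuous trajectory.

For item 2, start with all $O(n^2)$ elementary equations. As long as the premise of some member fails on a solution of the current set, delete that member. While the current set contains $\Sigma_Q$, its solutions lie in $L_Q$, so no member of $\Sigma_Q$ is ever deleted. The final set is self-justifying and hence equals $\Sigma_Q$. Each test, and each test for a forced tie, is a Gaussian elimination.
\end{proof}

The proof of Theorem \ref{thm_complete} uses four lemmas. The first is due to \citet{sussmann92}. We include the standard argument.

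\begin{lemma}
\label{lem_layer}
Consider finitely many pairs $(\theta_j,v_j)\in\R\times(\R^r\setminus\{0\})$ with $(\theta_j,v_j)\ne\pm(\theta_l,v_l)$ for $j\ne l$. Then the constant $1$ and the functions $\xi\mapsto\varphi(\theta_j+v_j\cdot\xi)$ on $\R^r$ are linearly independent.
\end{lemma}
\begin{proof}
Choose $\eta$ that is not orthogonal to any non-zero vector of the form $v_j$ or $v_j\pm v_l$, and put $k_j=v_j\cdot\eta$. On the line $\xi=t\eta$, the functions become $\varphi(\theta_j+k_jt)$. Using $\varphi(-z)=1-\varphi(z)$, we may assume that all $k_j$ are positive. The pairs $(\theta_j,k_j)$ are then distinct.

A linear relation extends to the meromorphic functions on $\mathbb{C}$. If some non-constant function occurs in it, take one with maximal $k_j$. It has a pole at $t=(-\theta_j+\pi i)/k_j$. Another occurring function $\varphi(\theta_l+k_lt)$ has a pole there only if $k_l/k_j$ is an odd integer and $\theta_l=\theta_jk_l/k_j$. By maximality, this would give $(\theta_l,k_l)=(\theta_j,k_j)$. So the pole does not cancel, a contradiction.
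\end{proof}

\begin{lemma}
\label{lem_count}
Let $\alpha_1,\dots,\alpha_n,s_1,\dots,s_n$ be real analytic functions of $t$ on an open interval, with $s_a\in\R(e^{\alpha_a})$ and $\alpha_a\in\R(t,s_1,\dots,s_n)$ for all $a$. Let $\Gamma$ be the additive group generated by the $\alpha_a$. Then there are $y_1,\dots,y_r\in\Gamma$, $c_a\in\R$ and $v_a\in\Z^r$ such that $\alpha_a=c_a+v_a\cdot y$ for all $a$, and $t,e^{y_1},\dots,e^{y_r}$ are algebraically independent over $\R$.
\end{lemma}
\begin{proof}
The image of $\Gamma$ in the vector space of analytic functions modulo constants is finitely generated and torsion-free, hence free. Let $y_1,\dots,y_r\in\Gamma$ represent a basis. This gives the $c_a$ and $v_a$, and no non-trivial rational combination of the $y_i$ is constant. If $r=0$, we are done.

Otherwise, write $Y_i=e^{y_i}$. Each $e^{\alpha_a}$ is a real multiple of a Laurent monomial in $Y$, so $s_a\in\R(Y)$. Hence all $\alpha_a$, and with them all $y_i$, lie in $\R(t,Y)$. By Fact \ref{fact_ax}, this field has transcendence degree at least $r+1$. Its $r+1$ generators are therefore algebraically independent.
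\end{proof}

\begin{lemma}
\label{lem_forced}
Let $Q$ be a QBAF, and consider either of the following situations.
\begin{enumerate}
\item[(i)] $K=\R$, and $s$ is an analytic function on an open interval of gains such that $s(\lambda)$ is always a fixed point of $u_\lambda$.
\item[(ii)] Schanuel's conjecture holds, $K$ is the field of real algebraic numbers, $Q$ and $\lambda$ are algebraic, and $s$ is a fixed point of $u_\lambda$.
\end{enumerate}
Then every affine equation over $K$ that $s$ satisfies, identically in case (i), is forced.
\end{lemma}
\begin{proof}
Put $\alpha_a=\lambda(Ws)_a$, so that $s_a=\iota_1(\beta_a,\alpha_a)\in K(e^{\alpha_a})$. Let $\Gamma$ be the additive group generated by the $\alpha_a$. Every element of $\Gamma$ is $\lambda$ times a $K$-linear combination of the $s_b$.

\emph{Step 1. There are $y_1,\dots,y_r\in\Gamma$ and $v_a\in\Z^r$ such that $\alpha_a=v_a\cdot y$ for all $a$, and the $Y_i=e^{y_i}$ are algebraically independent over $K$.}

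In case (i), apply Lemma \ref{lem_count} with $t=\lambda$. All $s_b$ lie in $\R(Y)$. The constant $c_a=\alpha_a-v_a\cdot y$ lies in $\Gamma$, and hence in $\lambda\,\R(Y)$. If $c_a\ne0$, then $\lambda\in\R(Y)$, which contradicts the algebraic independence of $\lambda$ and $Y$. So $c_a=0$.

In case (ii), let $y$ be a basis of the free abelian group $\Gamma\subseteq\R$. Then all $s_b$ lie in $K(Y)$, and hence so do all $y_i$. By Schanuel's conjecture, $K(Y)$ has transcendence degree at least $r$ over $\Rat$, and so also over $K$.

\emph{Step 2. Let $\Sigma$ consist of the elementary equations (S) with $v_a=0$, (E) with $v_a=v_b$, and (D) with $v_a=-v_b$. Every affine equation over $K$ that $s$ satisfies is a consequence of $\Sigma$.}

For $\xi\in\R^r$, put $g_a(\xi)=\iota_1(\beta_a,v_a\cdot\xi)$. Then $g(\xi)$ satisfies $\Sigma$, and $s=g(y)$. Let $\ell(s)=0$ be an affine equation over $K$. The expression $\ell(g(\xi))$ is a rational function over $K$ in $e^{\xi_1},\dots,e^{\xi_r}$ that vanishes at $Y$. By Step 1, it is the zero function. So $\ell(g(\xi))=0$ for all $\xi$.

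If $v_a\ne0$, then $\alpha_a\ne0$. In this case $a$ has a parent, so $0<\beta_a<1$ and $g_a(\xi)=\varphi(\logit\beta_a+v_a\cdot\xi)$. Group these arguments by the pair $(\logit\beta_a,v_a)$, taken up to sign. Any two members of a group are linked by an equation (E) or (D) in $\Sigma$. Arguments with $v_a=0$ have their equation (S) in $\Sigma$. Using $\Sigma$, we can thus eliminate from $\ell$ all variables except one from each group. The resulting affine function still vanishes on every $g(\xi)$, so it is zero by Lemma \ref{lem_layer}. Hence $\ell$ vanishes on all solutions of $\Sigma$.

\emph{Step 3. $\Sigma$ is self-justifying.}

The premises of the members of $\Sigma$ are linear equations over $K$. They are satisfied by $s$, because $\lambda(Ws)_a=v_a\cdot y$ and $\lambda\ne0$. By Step 2, they are consequences of $\Sigma$.

It follows that $\Sigma\subseteq\Sigma_Q$, so all consequences of $\Sigma$ are forced.
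\end{proof}

\begin{lemma}
\label{lem_section}
Let $Z$ be the common zero set of finitely many analytic functions on an open subset of $\R^m\times\R^N$. If the projection of $Z$ to $\R^m$ is not a null set, then $Z$ contains the graph of an analytic map on an open ball in $\R^m$.
\end{lemma}
\begin{proof}
By Fact \ref{fact_strat}, $Z$ contains an analytic submanifold whose projection is not null. By Sard's theorem, the projection has rank $m$ at some point of this submanifold. The analytic implicit function theorem gives a local section there.
\end{proof}

\thmComplete*
\begin{proof}
Item 2 is case (ii) of Lemma \ref{lem_forced}. For item 1, let $Z$ be the set of $(\mu,\alpha,s)\in\R^{2n+1}$ with
\[
\ell(s)=0,\qquad \alpha_a=e^\mu(Ws)_a,\qquad s_a\,(1-\beta_a+\beta_ae^{\alpha_a})=\beta_ae^{\alpha_a}\qquad(a=1,\dots,n).
\]
Then $\Lambda$ is the set of values of $e^\mu$ on $Z$. Suppose that $\mu$ is not constant on some connected component of $Z$. Then its values contain an interval. Lemma \ref{lem_section} yields an analytic family of fixed points, over an open interval of gains, on which $\ell$ vanishes. By case (i) of Lemma \ref{lem_forced}, the equation is forced, a contradiction. So $|\Lambda|$ is at most the number of components of $Z$, which is at most $2^{O(n^2)}$ by Fact \ref{fact_khov}.
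\end{proof}

\corTies*
\begin{proof}
Item 1 implies item 2 by Proposition \ref{prop_sound}. Item 2 implies item 3 because the iterates converge for all small gains. Item 3 implies item 1 by Theorem \ref{thm_complete}.

A fully defined $\sigma_\lambda$ or $\sigma^c_\lambda$ lies in the closed set $L_Q$, so it has all forced ties. It is also a fixed point. The remaining claims follow by applying Theorem \ref{thm_complete} to each of the at most $n^2$ unforced ties.
\end{proof}

\propExamples*
\begin{proof}
For item 1, take $\top$ and arguments $p,p_1,q_1,\dots,p_k,q_k,c,d$ with base score $1/2$. Abbreviate $x_0=8s_p-6$ and $x_j=2s_{p_j}-2s_{q_j}-\frac12$. Give $p$, $p_j$, $q_j$ and $c$ the aggregates
\[
1,\qquad 10\,(x_{j-1}-\tfrac14),\qquad 10\,(x_{j-1}-\tfrac34),\qquad x_k-\tfrac12,
\]
and leave $d$ isolated. At the unique fixed point, each $x_j$ is a continuous function of $\lambda$. We have $x_0<0$ at $\lambda=1$ and $x_0>1$ at $\lambda=2$. For $\lambda\ge1$,
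\[
x_{j-1}\in\{0,1\}\ \Longrightarrow\ x_j\le2\varphi(-2.5)-\tfrac12<0,
\qquad
x_{j-1}=\tfrac12\ \Longrightarrow\ x_j\ge4\varphi(2.5)-\tfrac52>1 .
\]
So a subinterval of $[1,2]$ at whose ends $x_{j-1}$ takes the values $0$ and $1$ contains two such intervals for $x_j$, with disjoint interiors. By induction, $x_k=\frac12$ at $2^k$ or more gains, but not at all gains. The arguments $c$ and $d$ tie exactly when $x_k=\frac12$. Since the tie sometimes fails, it is not forced.

For item 2, let $a_1,a_2,a_3$ have base scores $0.1,0.2,0.3$ and aggregate $1$. Let $c$ and $d$ have base score $1/2$, where $c$ has the aggregate $s_{a_1}-2s_{a_2}+s_{a_3}$ and $d$ is isolated. If the weights are scaled by $\lambda$, the Quadratic Energy Model gives $a_i$ the strength $h(\lambda)+\beta_{a_i}(1-h(\lambda))$. So the aggregate of $c$ vanishes and $c$ ties with $d$. Under MLP-based semantics, the strengths $\varphi(\logit\beta_{a_i}+\lambda)$ are linearly independent functions of $\lambda$ by Lemma \ref{lem_layer}. So the tie fails at some gain and is not forced.

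For item 3, take $\top$ and arguments $p,q,c$ with base scores $0.9,0.1,0.1$ and aggregates
\[
-100,\qquad 100\,(s_p-0.8),\qquad 100\,(s_q+s_c-0.5).
\]
Let $\lambda\ge1$. For each of $p,q,c$, an aggregate of at least $10$ gives an update above $0.99$, and an aggregate of at most $-10$ gives an update below $0.01$.

In the discrete case, $s^{(1)}_q>0.99$, and hence $s^{(k)}_c>0.99$ for all $k\ge2$. From step $2$ on, the values of $p$ and $q$ are constant. The value of $c$ then evolves by a fixed increasing map of $[0,1]$, so it converges.

In the continuous case, $f_p(t)\le0.01+0.9e^{-t}<0.8$ for $t\ge0.2$. Until time $0.2$, we have $f_q\le0.3$ because $f_q'\le1$. Afterwards, the update of $q$ is below $0.1$. So $f_q\le0.3$ at all times. Whenever $f_c\le0.1$, the aggregate of $c$ is therefore at most $-10$, so $f_c$ never exceeds $0.1$.

It remains to check convergence. The function $f_p$ converges, so the update of $q$ converges, and so $f_q$ converges to some $q^*$. On $[0,0.3]\times[0,0.1]$, both partial derivatives of the update of $c$ lie between $0$ and $100\lambda e^{-10\lambda}<\frac12$. For $s_q=q^*$, this update thus has a unique fixed point $c^*\in[0,0.1]$. The right derivative of $|f_c-c^*|$ is at most $-\frac12|f_c-c^*|+\frac12|f_q-q^*|$. Hence $f_c\to c^*$.
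\end{proof}

\propEuler*
\begin{proof}
The proof of Proposition \ref{prop_sound} uses the symmetry of the influence function only for (D). The Euler-based influence function is stable and is a rational function of $p$ and $e^{\lambda\alpha}$. So Steps 1 and 3 of Lemma \ref{lem_forced} are unchanged. In Step 2, an argument with $v_a\ne0$ now has
\[
g_a(\xi)=\beta_a^2+(1-\beta_a^2)\,\varphi(\ln\beta_a+v_a\cdot\xi),\qquad 0<\beta_a<1 .
\]
Since $\ln\beta_a<0$, no pair $(\ln\beta_a,v_a)$ is the negative of another. Hence (S) and (E) suffice for the elimination, and Lemma \ref{lem_layer} applies as before. In the definition of $Z$, the last equation becomes $(1-s_a)(1+\beta_ae^{\alpha_a})=1-\beta_a^2$, which again has degree at most $2$.
\end{proof}

\thmCore*
\begin{proof}
We first note that, in any QBAF, the coordinates $(s_r)_{r\in R}$ of a set of representatives of the classes of twins take all values in $\R^R$ on $L_Q$. To see this, choose them arbitrarily and extend them to a vector $s$ by the substitutions of Definition \ref{def_core}. An equation in $\Sigma_Q$ involves either only inert arguments or only members of one class. In the first case, $s$ satisfies it because $\beta$ does. In the second case, the substitutions turn it into an affine equation in a single $s_r$ that holds on $L_Q$. Since $s_r$ is not constant on $L_Q$, that equation is trivial. So $s\in L_Q$.

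\emph{Item 1 implies item 2.} The iterates of $Q$ lie in $L_Q$, where the substitutions do not change any aggregate. So the arguments of the core, other than $\top$, have the same iterates in the core as in $Q$. The same holds for $Q'$. Negating other arguments does not affect the iterates of $a'$.

\emph{Items 2 and 3 are equivalent.} Item 2 gives item 3 for all small gains. Conversely, item 3 and Theorem \ref{thm_complete} show that $s_a=s_{a'}$ is forced in the disjoint union $Q''$ of $Q$ and $Q'$. Then Proposition \ref{prop_sound} gives item 2.

Under Schanuel's conjecture and for algebraic QBAFs, this converse needs only the gain $1$. In the other direction, item 2 makes the tie forced in $Q''$. The update function at gain $1$ maps the non-empty compact convex set of all points of $L_{Q''}$ in the unit cube into itself. By Brouwer's theorem, it has a fixed point there, and this fixed point has the tie.

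\emph{Item 2 implies item 1.} Choose an interval $(0,\varepsilon)$ of gains on which the update function of $Q''$ is a contraction. Call the function $F_b(\lambda)=\sigma_\lambda(b)$ on this interval the \emph{profile} of $b$. It tends to $\beta_b$ as $\lambda\to0$, and it is the same in $Q''$, in the QBAF that contains $b$, and in a core that contains $b$.

By Corollary \ref{cor_ties}, the profiles of each of $Q,Q',Q''$ satisfy exactly its forced equations. So an argument is inert if and only if its profile is constant. Two active arguments are twins if and only if their profiles are equal or \emph{complementary}, that is, add up to $1$. Our first remark, applied to $Q''$, now gives the following.
\begin{quote}
$(*)$ Non-constant profiles, no two of which are equal or complementary, are linearly independent together with $1$. This remains true if some of them are replaced by their complements.
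\end{quote}

By item 2, $F_a=F_{a'}$. If this function is constant, then both cores have no edges and the same base scores. Otherwise, negate every argument of the second core whose profile is complementary to a non-constant profile in the first core. This does not affect $a'$, because $a$ has no twin other than itself in its core. Within each core, distinct arguments have distinct profiles. By $(*)$, the set of all profiles in the two cores is linearly independent.

Suppose that $b$ in the first core and $b'$ in the second have the same non-constant profile $F$. Letting $\lambda\to0$ shows that their base scores are equal. So both aggregates equal $(\logit F-\logit\beta_b)/\lambda$ as functions of $\lambda$. By linear independence, the parents of $b$ and the parents of $b'$ have the same profiles, with the same weights. Start from $a$ and $a'$ and follow edges backwards. This reaches all arguments of both cores, except possibly $\top$. Matching arguments by their profiles is therefore an isomorphism.
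\end{proof}

For open QBAFs, the following lemma plays the role of $(*)$.

\begin{lemma}
\label{lem_inputs}
Let $s$ be a branch of an open QBAF. Let $R$ be a set of non-input arguments whose strengths are non-constant, and no two of which are equal or complementary. Then the functions $1,x_1,\dots,x_m$ and $s_b$, $b\in R$, are linearly independent.
\end{lemma}
\begin{proof}
Suppose that $A(x)+\sum_{b\in R}d_bs_b(x)=0$ with $A$ affine. A non-zero analytic function on a connected open set vanishes only on a null set. So there is a point $x^0$ at which the gradients of all $s_b$, $b\in R$, are non-zero, and at which $s_b\ne s_c$ and $s_b\ne1-s_c$ for all distinct $b,c\in R$. Choose a direction $\eta$ that is not orthogonal to any of these gradients, and restrict all functions to a short segment $x=x^0+t\eta$.

Lemma \ref{lem_count} applies to the strengths and aggregates of the non-input arguments. On the segment, it gives $s_b=\varphi(\theta_b+v_b\cdot y)$ for $b\in R$, where $\theta_b=\logit\beta_b+c_b$. By the choice of the segment, $v_b\ne0$ and the pairs $(\theta_b,v_b)$ are distinct up to sign. Our relation is a rational equation in the algebraically independent functions $t,e^{y_1},\dots,e^{y_r}$. Hence
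\[
A(x^0+t\eta)+\sum_{b\in R}d_b\,\varphi(\theta_b+v_b\cdot\xi)=0\qquad\text{for all }t\in\R,\ \xi\in\R^r .
\]
Putting $t=0$ and applying Lemma \ref{lem_layer} shows that all $d_b$ vanish. The original relation then gives $A=0$.
\end{proof}

\thmIdent*
\begin{proof}
Each branch restricts to a branch of its reduct, and flipping an argument complements its strength. Flip every hidden argument of the second reduct whose strength is complementary to that of a non-input argument of the first. The output needs no flip, since its strength equals that of the first output, which is the only member of its class in the first reduct.

Apply Lemma \ref{lem_inputs} to the two reducts, glued along their inputs. It shows that $1$, the inputs and the distinct strengths of non-input arguments are linearly independent. Suppose that non-input arguments $b$ and $b'$ of the two reducts have the same strength. Then $z_b=z_{b'}$ on $U$. Comparing coefficients shows that $b$ and $b'$ have the same base score and the same weights from the inputs. It also shows that their other parents have the same strengths, with the same weights. Starting from the outputs and following edges backwards reaches all non-input arguments of both reducts. So matching arguments by their strengths is an isomorphism.
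\end{proof}

\corMinimal*
\begin{proof}
Consider a branch of an open QBAF, with a choice of representatives. By Lemma \ref{lem_inputs}, each $z_a$ has a unique expansion in $1$, the inputs and the strengths of the representatives. We draw two consequences.

\emph{(a) If a reduct has a cycle, then so does the QBAF.} Let $(r',r)$ be an edge of the reduct between non-input arguments. Every $b$ in the class of $r$ has $z_b=\pm z_r$. So $s_{r'}$ occurs in the expansion of $z_b$, and $b$ has a parent in the class of $r'$. A cycle in the reduct thus yields an infinite backward walk in the QBAF.

\emph{(b) A generic QBAF is the reduct of each of its branches.} Suppose that $a$ has a parent with non-constant strength. In the expansion of $z_a$, the coefficient of that parent, if it is an input, or else of its representative, is a non-empty signed sum of weights of edges into $a$. It is not zero, so $s_a$ is not constant. By induction on the distance from the inputs, no strength is constant. If $z_a=\pm z_b$ for distinct non-input arguments, then comparing such a coefficient gives a vanishing non-empty signed sum of weights of distinct edges. This is excluded, so all classes are singletons. Finally, no hidden argument is deleted, because each has a path to the output.

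By (b), $N^*=N$ if $N$ is generic. Now let $N$ be well-posed. It has a unique fixed point for each $x$. The Jacobian of the update function with respect to the non-input strengths is nilpotent or has norm less than $1$. By the implicit function theorem, the fixed point is therefore analytic on $(0,1)^m$. Every branch is a restriction of this one, and by the identity theorem it has the same constants and classes. The choice of representatives affects the reduct only by renaming and flipping, by Theorem \ref{thm_ident}. Passing to the reduct does not increase $\|W\|$, and it preserves acyclicity by (a). So $N^*$ is well-posed. Its unique fixed point is the restriction of that of $N$, so it has the same output.

Finally, let $M$ agree with $N$ on a set of positive measure. Apply Lemma \ref{lem_section} to the set of $(x,s,s')$ such that $s$ and $s'$ are fixed points of $N$ and $M$ for $x$ with the same output. This yields branches over a common ball with the same output, which is not constant. By Theorem \ref{thm_ident}, the reduct of the branch of $M$ is $N^*$, up to renaming and flipping.

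The arguments of this reduct are arguments of $M$, and none of them has more parents in the reduct than in $M$. This gives item 1. If $M$ has as many arguments as its reduct, then nothing was substituted or deleted, so $M$ is its reduct. By (b), the same is true if $M$ is generic. This gives item 2. Item 3 follows from (a).
\end{proof}

\end{document}
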